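\documentclass[pre,11pt,reprint]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Hidden trees in networks with loops:\\ Decomposability into motifs is not a local property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Message passing can accommodate short loops if a network is divided into small subgraphs, or motifs, that are themselves joined in a locally tree-like way.  Cantwell and Newman remarked that it is not known how to find such a division, or whether one exists.  We study both questions for large networks of bounded degree, allowing a small fraction of the nodes to be discarded.  When motifs meet at single nodes, existence is determined by the local limit of the network.  When they may share several nodes, we show that it is not.  We construct two sequences of networks with the same local limit.  The first splits into motifs of bounded size after removal of an arbitrarily small fraction of its nodes.  The second does not split into motifs of any bounded size unless a fixed fraction is removed.  Consequently no randomized local rule can find the decomposition of the first.  The common limit is the Cayley graph of a group that is treeable, although its Bernoulli action is not.  This answers in the negative Gaboriau's question of whether every treeable group is strongly treeable.
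\end{abstract}

\maketitle

\section{Introduction}
Message passing computes percolation probabilities, matrix spectra, and many other properties of a network from equations that involve only nearby nodes~\cite{MM09}.  Its derivation assumes that neighborhoods are trees, and most networks of interest violate this assumption.  A natural repair is to enclose the short loops in small subgraphs, called motifs, treat each motif exactly, and pass messages between motifs.  If the motifs are joined together without short loops of their own, the logic of the method is restored.

This works very well on model networks that are assembled from motifs in the first place~\cite{Newman09,Miller09,KN10,YGDM11}.  The motifs in those models meet at single nodes, but one can also let them share larger sets of nodes, as in the junction graphs used for statistical inference~\cite{AM01,YFW05}.  The difficulty comes when the network is given and the motifs are not.  Cantwell and Newman~\cite{CN19} pointed out that one then knows neither a practical way to find a decomposition nor whether there is one to be found.  They developed instead an approximation based on overlapping neighborhoods, which has since been extended in several directions~\cite{KCN21,Hack24}.

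In this paper we return to the question they set aside.  One might expect the answer to be visible in the neighborhoods of the nodes.  The motifs are small, the loops that they must absorb are short, and a proposed decomposition can be checked locally.  We show that this expectation is correct for motifs that meet at single nodes, and wrong in general.  There are two sequences of bounded-degree networks, with the same limiting neighborhood statistics at every radius, of which one can be decomposed and the other is far from any decomposition.  The tree structure of the first is a global feature that no local calculation can recover.

Several lines of earlier work bear on the problem.  The first concerns hyperfinite networks, those that fall into bounded pieces when a few edges are cut~\cite{Elek07}.  Schramm~\cite{Schramm08} showed that hyperfiniteness is determined by the local limit, and Hassidim \textit{et al.}~\cite{HKNO09} showed that the pieces can be found locally.  Our result on motifs that meet at single nodes is a short deduction from theirs.

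A second line comes from ergodic theory, where the corresponding notion for infinite networks is treeability.  A group is treeable if its elements can be joined into a random tree whose distribution is translation invariant.  Infinite Kazhdan groups and nonamenable products of infinite groups are not treeable~\cite{AS90,PP00}, and in such cases the obstruction is already present in the local limit.  Gaboriau~\cite{Gaboriau00} asked whether every treeable group is \emph{strongly} treeable, meaning that a tree can be built from any free probability-preserving action of the group, and in particular from independent random labels.  Conley, Gaboriau, Marks, and Tucker-Drob~\cite{CGMT21} proved strong treeability for surface groups, and more generally for groups with planar Cayley graphs.  To our knowledge the general question has remained open.  Our example shows that the answer is no.

The third line is the theory of error-correcting codes, which supplies the mechanism.  We attach parity checks to the network and ask whether a sparse set of known bits allows the others to be recovered one at a time.  A carefully placed seed can start such a cascade, as in spatially coupled codes~\cite{KRU11}, and we turn the cascade into a tree of motifs.  This step extends the dual-forest construction of Ref.~\cite{CGMT21} from surfaces to branched complexes.  Expansion, used much as in the analysis of expander codes~\cite{SS96}, prevents any cascade, and we show that this excludes every decomposition.  Neither a seed nor expansion can be detected from neighborhoods.

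\section{Motif decompositions}
\label{sec:defs}
We consider sequences of finite networks~$G_n$ whose numbers of nodes~$|G_n|$ tend to infinity and whose degrees are at most some constant~$\Delta\ge2$.  A sequence \emph{converges locally} if, for every~$r$, the radius-$r$ neighborhood of a uniformly random node has a limiting distribution~\cite{BS01}.  A loop always means a simple cycle.

A \emph{motif decomposition} of a network consists of an auxiliary graph~$J$ and a subtree~$J_x$ of~$J$ for each node~$x$, such that the subtrees of adjacent nodes intersect.  The motif at a vertex~$v$ of~$J$ is the set of nodes~$x$ with $v\in J_x$.  Thus every edge of the network lies in a motif, and messages travel along the edges of~$J$.  This is the junction graph of Ref.~\cite{AM01}, or a graph-decomposition in the sense of Ref.~\cite{DJKK22}.  The decomposition has \emph{size}~$K$ if no motif has more than $K$ nodes.  It is \emph{loop-free to radius~$r$} if, for every~$x$, the union of the~$J_y$ over all~$y$ within distance~$r$ of~$x$ is a tree.

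When $J$ itself is a tree we have an ordinary tree decomposition, and a network has one of size~$K$ exactly when its treewidth is less than~$K$.  A decomposition of size~$K$ that is loop-free to radius~$r$ therefore forces every radius-$r$ neighborhood to have treewidth less than~$K$.  This is the only property that our negative results use.

We allow a few nodes to be discarded.  For spectral calculations this is harmless, since by eigenvalue interlacing the removal of a fraction~$\epsilon$ of the nodes changes the cumulative spectral density by at most~$\epsilon$.  We call a sequence \emph{decomposable} if for every $\epsilon>0$ there is a~$K$ with the following property.  For every~$r$ and all large~$n$, one can delete at most $\epsilon|G_n|$ nodes so that what remains has a decomposition of size~$K$ that is loop-free to radius~$r$.  Note that $K$ may not depend on~$r$.

The motifs of Refs.~\cite{Newman09,Miller09,KN10} are of a more restricted kind.  We call a sequence \emph{nodally decomposable} if, with the same quantifiers, the remaining edges can be partitioned into sets of at most~$K$ edges such that every loop of length at most~$r$ lies within one set.  This case has a simple answer.

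Let $L_r(G)$ be the graph whose vertices are the edges of~$G$, two of them being linked if they are consecutive on some loop of length at most~$r$.  The sequence~$L_r(G_n)$ is \emph{hyperfinite} if for every $\epsilon>0$ there is a~$K$ such that, for large~$n$, removing at most $\epsilon|G_n|$ links leaves components of size at most~$K$.

\begin{theorem}
\label{thm:nodal}
A locally convergent sequence of bounded degree is nodally decomposable if and only if $L_r(G_n)$ is hyperfinite for every~$r$.  Whether this holds depends only on the local limit.
\end{theorem}

\begin{proof}
Fix~$r$ and take a nodal decomposition that deletes a fraction~$\eta$ of the nodes.  Every link of~$L_r$ sits at the node where its two edges meet.  If that node is farther than~$r$ from the deleted set, the link joins two edges of the same motif.  There are at most $\eta\Delta^{r+3}|G_n|$ other links, and $\eta$ is arbitrary, so $L_r(G_n)$ is hyperfinite.

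Conversely, let $\phi_r$ be the limiting number of links of~$L_r(G_n)$ per node of~$G_n$.  It is nondecreasing in~$r$ and at most~$\Delta^2$, so there is an~$r_0$ with $\phi_r-\phi_{r_0}<\epsilon/2$ for all $r\ge r_0$.  Cut $L_{r_0}(G_n)$ into pieces of size at most~$K$ by removing at most $\epsilon|G_n|/2$ links.  Given $r\ge r_0$, delete the node of each removed link, and the node of each link of~$L_r$ that is absent from~$L_{r_0}$.  On any surviving loop of length at most~$r$, consecutive edges then belong to the same piece.

The last assertion is Schramm's theorem~\cite{Schramm08} that hyperfiniteness of a locally convergent bounded-degree sequence depends only on its limit, applied to~$L_r(G_n)$.  (If the mean degree tends to zero there is nothing to prove.)
\end{proof}

The proof is constructive.  For fixed parameters, the cutting step can be performed by the local algorithm of Ref.~\cite{HKNO09}, and the whole decomposition is then found in linear time.

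Our main result is that nothing of the sort holds for general motifs.  By a \emph{local rule} we mean a procedure in which nodes draw independent random labels, and each node then decides whether to delete itself by inspecting its labeled neighborhood of some fixed radius.

\begin{theorem}
\label{thm:main}
There are a constant $\epsilon_0>0$ and two bounded-degree sequences $G_n^+$ and~$G_n^-$, converging locally to the same vertex-transitive network~$\cG$, with the following properties.

(a) The sequence $G_n^+$ is decomposable, with $K$ at most polynomial in~$1/\epsilon$.

(b) For every~$K$ there is an~$r$ such that, for large~$n$, no deletion of at most $\epsilon_0|G_n^-|$ nodes from~$G_n^-$ leaves a network with a decomposition of size~$K$ that is loop-free to radius~$r$.

(c) For the same $K$ and~$r$, apply to~$G_n^+$ any fixed local rule whose limiting expected fraction of deleted nodes is at most~$\epsilon_0$.  With probability tending to one, what remains has no such decomposition.
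\end{theorem}

The limit~$\cG$ is a Cayley graph of a group~$\Gamma$.  A free probability-preserving action of~$\Gamma$ is \emph{treeable} if there is a measurable, equivariant assignment of a tree with vertex set~$\Gamma$ to almost every point.  The edges of the tree need not be edges of~$\cG$.  The group is treeable if some such action is, and strongly treeable if all are.

\begin{theorem}
\label{thm:group}
The finitely presented group~$\Gamma$ is treeable, but its Bernoulli action on~$[0,1]^\Gamma$ is not.  In particular, $\Gamma$~is not strongly treeable.
\end{theorem}

\section{Two networks with the same neighborhoods}
We first describe the infinite network~$\cG$, then construct the two sequences, and finally treat local rules and Theorem~\ref{thm:group}.

\subsection{The infinite network}
\label{sec:infinite}
We fix the constants
\begin{equation}
q=10^7,\quad k=2q-1,\quad Q=10^{19},\quad u=q/40,
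\end{equation}
which have not been optimized.  Let $\Gamma$ have generators $a_1,\dots,a_k$ and $b_1,\dots,b_k$ and relations
\begin{equation}
a_i^q=b_i^Q=[b_i,a_i]=[b_i,a_{i+1}]=1,
\label{eq:group}
\end{equation}
with indices taken modulo~$k$.  In other words, the $2k$ generators are arranged alternately around a circle, and neighbors on the circle commute.  The network~$\cG$ has the elements of~$\Gamma$ as nodes, with $x$ joined to~$xs$ whenever $s$ is a nontrivial power of a generator.  We write $B_r(x)$ for the ball of radius~$r$ around~$x$, and $B_r$ for the ball around the identity.

Three kinds of subgraph will be important.  A \emph{line} is an orbit of one generator, which we call its type.  It is a clique, either \emph{short}, with $q$ nodes, or \emph{long}, with $Q$ nodes.  Each node lies on $k$ lines of each kind.  A \emph{square} is an orbit of two commuting generators.  It is a $q\times Q$ array of diameter two whose rows are long lines and whose columns are short lines.  Each line lies in two squares and each node in~$2k$.  A \emph{sheet} is an orbit of the subgroup $\Lambda=\langle a_1,\dots,a_k\rangle$.

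The \emph{skeleton} is the graph whose vertices are the squares and whose edges are the lines, each line joining the two squares that contain it.  The lines through a node form a loop of length~$2k$ in the skeleton, which we call the polygon of the node.  For a function~$f$ on the nodes with values modulo~2, we define the parity checks
\begin{equation}
\partial f(\ell)=\sum_{x\in\ell}f(x)\pmod 2,
\end{equation}
one for each line~$\ell$.  If $f$ has finite support then $\partial f$ is a sum of polygons.  It is therefore an \emph{even set}, by which we mean a finite set of lines with even degree at every vertex of the skeleton.

The group~$\Gamma$ is a graph product of finite groups, and the complex obtained by filling in all the polygons is a right-angled hyperbolic building~\cite{Bourdon97}.  We use three standard facts.  The first two follow from the normal form theorem for graph products~\cite{Green90}, and the third holds because the building is simply connected~\cite{Bourdon97,Davis98}.

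(F1) The subgroup~$\Lambda$ is the free product of the~$\langle a_j\rangle$.  Hence the incidence graph between the nodes and the short lines of a sheet is a tree.

(F2) Fix a base node~$x$.  Each line and each square has a unique node closest to~$x$, its \emph{gate}, and the distance from~$x$ to any of its other nodes is attained by a path through the gate.  Call a line through~$y$ \emph{descending} at~$y$ if $y$ is not its gate.  Every $y\ne x$ has either one descending line, or two that lie in a common square.  The non-gate nodes of a line all have the same set of descending types.

(F3) Every even set equals $\partial f$ for some~$f$ of finite support.

We record one consequence of~(F1).

\begin{lemma}
\label{lem:sheet}
Let $f$ have finite support, with $f(x)=1$, and let $\rho\ge0$ be an integer.  If $\partial f$ vanishes on every line contained in~$B_\rho(x)$, then it is nonzero on at least $2^\rho$ lines.  In particular, taking $\rho=0$, we always have $\partial f\ne0$.
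\end{lemma}

\begin{proof}
Explore the sheet of~$x$ outward from~$x$.  Each node that we reach has at least two outgoing short lines.  On each such line either $\partial f=1$, and we stop, or there is another node with $f=1$, and we move to one such node.  No branch stops before depth~$\rho$, and every branch stops eventually because the support is finite.  Different branches stop on different lines by~(F1).
\end{proof}

An action of~$\Gamma$ on a finite set~$Y$ defines a finite network in the same way as above, with its own lines, squares, and sheets.  We consider only actions in which every square has its full complement of $qQ$ nodes.  A node~$y$ is \emph{$R$-faithful} if the map $g\mapsto yg$ is injective on~$B_R$.  If for every~$R$ the fraction of $R$-faithful nodes tends to one, the networks converge locally to~$\cG$.  The following lemma is proved in Appendix~\ref{app:lifts}.

\begin{lemma}
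\label{lem:models}
There is a sequence of such actions~$Y_n$ in which, for every~$R$, the fraction of $R$-faithful nodes tends to one.  Moreover, each long line meets each sheet at most once, each sheet~$\Omega$ has at least $k(q+1)$ nodes, and each subset $U\subset\Omega$ with $|U|\le2|\Omega|/k$ satisfies
\begin{equation}
\sum_{\ell\ \mathrm{short}}|U\cap\ell|^2\le10q|U|.
\label{eq:expansion}
\end{equation}
\end{lemma}

We take $G_n^-$ to be the network of~$Y_n$.  The network~$G_n^+$ will be a finite cover of it.

\subsection{A network that decomposes}
\label{sec:plus}
Our plan is to give each node~$x$ a \emph{direction} $d(x)\in\{1,\dots,k\}$ and a \emph{height} $h(x)\in\{0,\dots,n\}$.  We say that $x$ \emph{owns} the short line of type~$a_{d(x)}$ through it, and we impose the following rule.

(R) Each short line has at most one owner.  If the owner has height~$h$, all the other nodes on the line have height $\min(h+1,n)$.

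To realize the rule, take a set~$\Theta_n$ with $N_h$ points of height~$h$ in each direction, where
\begin{equation}
N_h=q\,2^{n-1-h}\quad(h<n),\qquad N_n=q.
\end{equation}
For each~$j$, partition~$\Theta_n$ into sets of size~$q$ as follows.  Group every point of direction~$j$ and height~$h$ with $q-1$ points of other directions and height $\min(h+1,n)$.  This uses each point of positive height exactly once, since $k-1=2(q-1)$ gives
\begin{align}
(k-1)N_h&=(q-1)N_{h-1}\qquad(0<h<n),\nonumber\\
(k-1)N_n&=(q-1)(N_{n-1}+N_n).
\end{align}
The remaining $(k-1)N_0$ points, whose number is a multiple of~$q$, are grouped among themselves.  Let $a_j$ permute each of these sets cyclically, and let every~$b_i$ act trivially.  This defines an action of~$\Gamma$ that obeys~(R).  For $t\le n$, the fraction of points of height at least~$t$ is exactly~$2^{-t}$.

We define $G_n^+$ to be the network of the product action on $Y_n\times\Theta_n$, with heights and directions read from the second coordinate.  A node is $R$-faithful whenever its first coordinate is, so $G_n^+$ converges locally to~$\cG$.

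To find the motifs, consider any labeling of the infinite network~$\cG$ that obeys~(R).  Let $T$ be the subgraph of the skeleton consisting of all the squares and all the lines that have no owner, including every long line.

\emph{The graph~$T$ is a forest.}  By~(F3), a loop in~$T$ would equal $\partial f$ for some nonzero~$f$ of finite support.  Take $x_0$ in the support.  The line it owns is not in~$T$, so that line contains another point~$x_1$ of the support.  The line owned by~$x_1$ is a different one, and contains a further point~$x_2$, and so on.  This is a non-backtracking walk in the tree of~(F1), so the~$x_i$ are all distinct, which is impossible.

Call $y$ a \emph{child} of~$x$ if $y\ne x$ owns a line through~$x$.  If $h(x)<n$, all the children of~$x$ have height $h(x)-1$, and a node of height zero has none.  For $h(x)<n$ we may therefore define $T_x\subset T$ recursively, as the union of the unowned lines through~$x$ and the graphs~$T_y$ of its children.

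\emph{The graph~$T_x$ is a tree that contains every square at~$x$.}  The polygon of~$x$, with the line owned by~$x$ removed, is a path through all of these squares.  We obtain~$T_x$ from this path by replacing each line owned by a child~$y$ with~$T_y$.  By induction, $T_y$~is connected and contains both ends of that line.

Now delete the nodes of height at least~$t$, where $1\le t\le n$.  Adjacent nodes share a square, so the trees of the surviving nodes form a motif decomposition with $J=T$.  A square belongs to~$T_x$ only if it contains~$x$ or a descendant of~$x$, at most $t-1$ generations down.  Each node is a child of exactly $q-1$ others, so the size of any motif is at most
\begin{equation}
qQ\sum_{j=0}^{t-1}(q-1)^j\le Qq^t.
\label{eq:size}
\end{equation}

The same recursion and the same count make sense in~$G_n^+$.  Given~$r$, delete there also the nodes that are not $(r+t+4)$-faithful, which make up a vanishing fraction.  For a surviving node~$x$, pull the labels back to~$\cG$ along $g\mapsto xg$.  The trees of the surviving nodes within distance~$r$ of~$x$ involve only squares contained in~$B_{r+t+2}$, where this map is injective.  Their union is therefore a copy of a connected subgraph of the forest~$T$, and the decomposition is loop-free to radius~$r$.

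For $\epsilon<1$, choose the least~$t$ with $2^{-t}\le\epsilon/2$.  Since $q<2^{24}$, Eq.~\eqref{eq:size} gives $K\le Q(4/\epsilon)^{24}$.  This proves Theorem~\ref{thm:main}(a).

\subsection{A network that does not}
\label{sec:minus}
In the network just constructed, a solution of $\partial z=0$ that vanishes on the nodes of height at least~$t$ must vanish everywhere, since the checks on owned lines force the values one height at a time.  We now show that no sparse set of nodes in~$G_n^-$ has this effect, and that a surviving solution forces large treewidth.

Let $S$ be a set of nodes, which we call \emph{marked}, the others being \emph{free}.  The \emph{free graph} of a square is the bipartite graph on its rows and columns in which a row and a column are joined if their common node is free.  We ignore its isolated vertices.  We say that $S$ is \emph{stable} if the following conditions hold.

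(S1) Each short line has either no free nodes or more than~$u$.

(S2) No long line has exactly one free node.

(S3) In each square, each component of the free graph stays connected when at most one row and at most one column are removed.

\begin{lemma}
\label{lem:hull}
Every set~$D$ of nodes of~$G_n^-$ is contained in a stable set~$S$ with $|S|\le4k|D|$.
\end{lemma}

\begin{proof}
Start by marking~$D$, and repair violations one at a time until none remain.  If a line violates (S1) or~(S2), mark all of it.  If there is no such line and a component violates~(S3), mark all the nodes on the one or two lines whose removal disconnects it.  We call this last operation a \emph{split}.  Every operation marks a new node, so the process ends at a stable set~$S$.

We first examine a split.  Removing the separating lines breaks the component into at least two pieces.  Every piece contains a column, since otherwise it would be a single row with just one free node, contrary to~(S2).  By~(S1), every piece therefore contains at least $u$ rows.  This has two consequences.

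First, at the time of the split, every column of the square other than a removed one has at least $u$ marked nodes, because it has no free node in the rows of at least one of the pieces.

Second, each square undergoes at most $q/u=40$ splits.  To see this, maintain a partition of its rows, initially trivial, such that the rows of each component lie in one class.  At each split, move the rows of one piece to a new class.  Both the new class and what is left of the old one have at least $u$ rows.

Now call a marked node \emph{external} if it belongs to~$D$, or was marked to repair~(S2), or was marked as part of the removed column in a split.  Let $E$ be the final set of external nodes.  Each repair of~(S2) marks one node and completes a new long line, and $S$ contains at most $k|S|/Q$ long lines.  Each square that undergoes a split ends with at least $uQ$ marked nodes, so there are at most $2k|S|/(uQ)$ such squares, and the removed columns of each contain at most $40q$ nodes.  Hence
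\begin{equation}
|E|\le|D|+3201\,k|S|/Q.
\label{eq:external}
\end{equation}

Next consider a single sheet~$\Omega$, and let $U$ be its set of marked nodes at some moment between operations.  Suppose that $|U|\le2|\Omega|/k$.  By Eq.~\eqref{eq:expansion}, at most $10|U|/q$ short lines of the sheet are fully marked, and at most $10q|U|/u^2$ have $u$ or more marked nodes.  Each repair of~(S1) marks at most $u$ nodes and completes a new short line.  Every other non-external node was marked as part of a removed row, and its column in that square had at least $u$ marked nodes.  A short line is a column of two squares and gains at most one such node per split, so it gains at most 80 in all.  The number of non-external nodes in~$U$ is thus at most
\begin{equation}
\biggl(\frac{10u}{q}+\frac{800q}{u^2}\biggr)|U|=0.378\,|U|,
\end{equation}
and it follows that $|U|\le2|E\cap\Omega|$.

This settles the sheets in which $|U|$ never exceeds $2|\Omega|/k$.  In any other sheet, either $|D\cap\Omega|\ge|\Omega|/k$, or at some moment $|\Omega|/k\le|U|\le2|\Omega|/k$, since one operation marks at most $q+1\le|\Omega|/k$ nodes of the sheet.  In both cases $|E\cap\Omega|\ge|\Omega|/(2k)$.  Every sheet therefore satisfies $|S\cap\Omega|\le2k|E\cap\Omega|$.  Summing over sheets and using Eq.~\eqref{eq:external}, we get
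\begin{equation}
|S|\le2k|D|+\frac{6402\,k^2}{Q}|S|\le2k|D|+\tfrac12|S|,
\end{equation}
as required.
\end{proof}

The map $g\mapsto yg$ is a bijection on each line and each square, so a stable set in~$G_n^-$ pulls back to a stable set in~$\cG$.  The next two lemmas take place in~$\cG$.

\begin{lemma}
\label{lem:solution}
If $S$ is stable in~$\cG$ and $x\notin S$, there is a function~$z$ with $\partial z=0$ that vanishes on~$S$ and has $z(x)=1$.
\end{lemma}

\begin{proof}
Set $z(x)=1$ and work outward.  Suppose that $z$ has been defined on~$B_{m-1}(x)$, with even sum on each line contained in this ball.  By~(F2), the nodes at distance~$m$ fall into disjoint blocks of two kinds.  Nodes with one descending line are grouped with the other non-gate nodes of that line.  Nodes with two are grouped into the interior of the corresponding square, meaning the square without the row and the column of its gate.  The new constraints come from the lines with gates at distance~$m-1$, and the non-gate nodes of any such line lie in a single block.  We may therefore treat the blocks separately.

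For a block of the first kind, if $z=0$ at the gate we set $z=0$ throughout.  Otherwise the gate is free, so by (S1) and~(S2) the line has another free node.  We set $z=1$ there and $z=0$ on the rest of the block.

For a block of the second kind, $z$~is already defined, with even sum, on the row and on the column of the gate.  View the nodes of these two lines where $z=1$ as a set of edges of the free graph.  Each component of the free graph contains an even number of vertices that have odd degree in this set, and the row and column of the gate are not among them.  By~(S3) we can join these vertices in pairs by paths that avoid the row and column of the gate.  We define $z$ on the interior to be the sum of these paths modulo~2.  All rows and columns then have even sum.
\end{proof}

\begin{lemma}
\label{lem:width}
For every~$K$ there is an $R=R(K)$ with the following property.  If $\partial z=0$ and $z(x)=1$, then the subgraph induced on $Z=\{y\in B_R(x):z(y)=1\}$ has treewidth at least~$K$.
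\end{lemma}

\begin{proof}
Choose $\rho$ with $2^\rho>4kK$, and put
\begin{equation}
R=\rho+9\bigl(2K|B_\rho|+1\bigr)+1.
\end{equation}
Suppose that $Z$ has a tree decomposition of size~$K$.  Root the tree, select one motif containing each node of $Z\cap B_\rho(x)$, and close the selection under least common ancestors.  This at most doubles its size, and each component of the rest of the tree is then adjacent to at most two selected motifs.  The union~$A$ of the selected motifs thus contains $Z\cap B_\rho(x)$, has at most $2K|B_\rho|$ nodes, and is such that each component~$W$ of $Z\setminus A$ has at most $2K$ neighbors in~$A$.

By the choice of~$R$, there are nine consecutive distances $m-4,\dots,m+4$ from~$x$, strictly between $\rho$ and~$R$, at which $A$ has no node.  Put $A'=A\cap B_m(x)$.  For each~$W$, let $\gamma_W$ be the restriction of~$\partial\one_W$ to the lines that meet~$A'$, where $\one_W$ is the indicator function of~$W$.

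We claim that $\gamma_W$ is an even set.  If a line meets~$W$, avoids~$A$, and lies within~$B_R(x)$, then all of its nodes with $z=1$ belong to~$W$, because it is a clique.  On such a line $\partial\one_W=\partial z=0$.  Consequently every line of~$\partial\one_W$ either meets~$A'$, and so lies within~$B_{m-4}(x)$, or contains a node at distance at least $m+5$, and so avoids~$B_{m+3}(x)$.  No square contains lines of both kinds.  Since $\partial\one_W$ is even, so is~$\gamma_W$.

By~(F3) we can write $\gamma_W=\partial f_W$ with $f_W$ of finite support.  Each line of~$\gamma_W$ meets~$W$, so it is not contained in~$B_\rho(x)$.  Each also passes through a neighbor of~$W$ in~$A$, so there are at most $4kK<2^\rho$ of them.  Lemma~\ref{lem:sheet} now shows that $f_W(x)=0$.

Finally, the equation $\partial z=0$ on the lines that meet~$A'$ says that $\partial\one_{A'}=\sum_W\gamma_W$.  The function
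\begin{equation}
f=\one_{A'}+\sum_W f_W
\end{equation}
therefore has finite support, with $\partial f=0$ and $f(x)=1$.  This contradicts Lemma~\ref{lem:sheet}.
\end{proof}

We can now put the pieces together.  Fix $K$ and $R=R(K)$.  For a deleted set~$D$, call a node~$y$ \emph{obstructed} if its radius-$R$ ball in the original network, with $D$ removed, has treewidth at least~$K$.  By Lemmas~\ref{lem:solution} and~\ref{lem:width}, every $R$-faithful node outside the stable set of Lemma~\ref{lem:hull} is obstructed.  Hence, uniformly over all choices of~$D$ in~$G_n^-$,
\begin{equation}
\frac{\#\{\text{obstructed nodes}\}}{|G_n^-|}\ge1-4k\frac{|D|}{|G_n^-|}-o(1).
\label{eq:obstructed}
\end{equation}
Take $\epsilon_0=1/(8k)$.  For large~$n$, any deletion of at most this fraction of the nodes leaves an obstructed node.  The remaining network then has a connected subgraph with at most $|B_R|$ nodes and treewidth at least~$K$.  This subgraph lies in a neighborhood of radius $r=|B_R|$ of the remaining network, which proves Theorem~\ref{thm:main}(b).

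\subsection{Local rules and treeability}
A local rule can be run on $G_n^+$, on~$G_n^-$, or on~$\cG$, and we may even let it see the generator attached to each edge.  Whether a node is deleted, and whether it is obstructed, depend only on a labeled neighborhood of fixed radius.  The probabilities of these events, for a random node of either sequence, therefore converge to their values on~$\cG$.  If the rule deletes each node of~$\cG$ with probability~$\delta$, taking expectations in Eq.~\eqref{eq:obstructed} gives
\begin{equation}
\Pr(\text{a given node of $\cG$ is obstructed})\ge1-4k\delta.
\label{eq:local}
\end{equation}

For $\delta\le\epsilon_0$, the expected fraction of obstructed nodes in~$G_n^+$ is thus at least $\frac12-o(1)$.  Its variance tends to zero, because distant nodes behave independently.  With probability tending to one there is an obstructed node, and Theorem~\ref{thm:main}(c) follows in the same way as part~(b).

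Equation~\eqref{eq:local} remains true for any measurable, equivariant way of choosing~$D$ from independent uniform labels on~$\Gamma$.  Indeed, the decision at a node can be approximated in probability by a local rule, and obstruction depends on only finitely many decisions.

\begin{proof}[Proof of Theorem~\ref{thm:group}]
Suppose that the Bernoulli action were treeable, so that a tree~$J$ on~$\Gamma$ could be built equivariantly from independent labels.  Let $J_x$ be the smallest subtree that contains $x$ and its neighbors in~$\cG$.  It is finite, so for large~$s$ the event $J_x\not\subset B_s(x)$ has probability at most~$\epsilon_0$.  Delete the nodes where this event occurs.  The remaining~$J_x$ form a tree decomposition of size $K=|B_s|$ of the rest of~$\cG$.  No node is obstructed for this~$K$, contradicting Eq.~\eqref{eq:local}.

To see that $\Gamma$ is treeable, choose a uniformly random point $\theta\in\Theta_n$ and give each $g\in\Gamma$ the height and direction of~$\theta g$.  This random labeling is translation invariant, and $\Pr(h\ge t)\le2^{-t}$ uniformly in~$n$.  A subsequence therefore converges in distribution to an invariant labeling with finite heights that obeys~(R), with $h+1$ in place of $\min(h+1,n)$.

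The arguments of Section~\ref{sec:plus} apply to this labeling.  The graph~$T$ is a forest, and every node~$x$ now has a finite tree~$T_x$, which joins the two ends of the line owned by~$x$.  The skeleton is connected, so $T$ is a spanning tree of the skeleton.

It remains to transfer this tree to~$\Gamma$.  Add independent uniform labels to the nodes, which also makes the action on labelings essentially free.  Attach each node as a leaf to its square of type~$(a_1,b_1)$.  In the resulting locally finite tree, assign each square to the nearest node, breaking ties in favor of the smallest uniform label.  Each node forms a connected set with the squares assigned to it, and contracting these sets gives an equivariant tree on~$\Gamma$.
\end{proof}

The large degree of our networks is not essential to Theorem~\ref{thm:main}.  Replace every node by a path with one vertex for each incident edge, in an order fixed by the generators.  The new networks have maximum degree three and again share a local limit, though it is no longer vertex transitive.  Decompositions carry over on giving each vertex of a path the subtree of the original node.  Obstructions carry over because contracting the paths that contain no deleted vertex cannot increase treewidth.  Only the constants change.

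\section{Conclusions}
We have asked whether the existence of a motif decomposition can be read from the neighborhoods of a large bounded-degree network.  For motifs that meet at single nodes it can, and a decomposition can then be found in linear time.  For motifs that share several nodes it cannot, even when the infinite network suggested by the neighborhoods has a translation-invariant tree structure.  On some networks, message passing between motifs is possible only after a global pattern has been discovered.  On others that look the same it is not possible with motifs of any bounded size.  This gives a precise reason to value methods, such as that of Ref.~\cite{CN19}, that require no decomposition.  The same construction separates treeable from strongly treeable groups.

Our results have limits.  The networks are designed for the purpose, the constant~$\epsilon_0$ is very small, and we do not know how often the phenomenon arises in empirical data.  We have ruled out local rules, but not efficient algorithms that use the whole network, and it would be interesting to determine the computational complexity of finding a decomposition when one exists.  We have also not determined whether the Bernoulli action of~$\Gamma$ has the same cost, in the sense of Ref.~\cite{Gaboriau00}, as its treeable actions.

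\appendix
\section{Networks with expanding sheets}
\label{app:lifts}
Here we prove Lemma~\ref{lem:models}.  It is enough, given $R\ge1$ and $\eta>0$, to construct one action with the stated properties in which all but a fraction~$\eta$ of the points are fixed by no nontrivial element of~$B_R$.  Such points are $\lfloor R/2\rfloor$-faithful.  We first build a single sheet and then join copies of it.

Write $\Lambda_i=\langle a_i,a_{i+1}\rangle$.  We seek an action of~$\Lambda$ on a large finite set~$\Omega$, in which all lines have $q$ points, together with functions $c_1,\dots,c_k$ on~$\Omega$ such that $c_i$ is constant on the orbits of~$\Lambda_i$.  Let $P_j$ be the operator that averages a function over the lines of type~$a_j$.  We require two properties.

(A1) On functions of mean zero, $\sum_jP_j$ has norm at most~8.

(A2) All but a fraction~$\eta$ of the points~$\omega$ are \emph{good}, in the following sense.  The map $\lambda\mapsto\omega\lambda$ is injective on $\Lambda\cap B_R$, and $c_i(\omega\lambda)\ne c_i(\omega\lambda')$ whenever $\lambda,\lambda'\in\Lambda\cap B_R$ and $\lambda^{-1}\lambda'\notin\Lambda_i$.

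We obtain~$\Omega$ by repeated lifting.  Given an action on a set~$\Omega'$, choose a permutation~$\sigma_{\omega,j}$ of $\{1,\dots,N\}$ for each $\omega\in\Omega'$ and each~$j$, and define an action on $\Omega'\times\{1,\dots,N\}$ by
\begin{equation}
(\omega,s)\,a_j^t=\bigl(\omega a_j^t,\ \sigma_{\omega a_j^t,j}^{-1}\,\sigma_{\omega,j}(s)\bigr).
\label{eq:lift}
\end{equation}
Its point--line incidence graph is an $N$-fold lift of the old one.  Each~$P_j$ preserves both the functions of~$\omega$ alone and their orthogonal complement, the \emph{new} functions.

We use the theorem of Bordenave and Collins~\cite{BC19}.  For a uniformly random $N$-fold lift of a fixed finite connected graph, it implies that the new adjacency eigenvalues are bounded in modulus by the spectral radius of the universal cover plus~$o(1)$, with probability tending to one as $N\to\infty$.  Suppose that the~$\sigma_{\omega,j}$ are independent and uniform for $j$ in a set~$I$ with $|I|\ge k-2$.  We have $q\sum_{j\in I}P_j=MM^T$, where $M$ is the incidence matrix of the points and the lines of these types.  The universal cover of each component of the incidence graph is a biregular tree of spectral radius $\sqrt{|I|-1}+\sqrt{q-1}$.  On new functions, with probability tending to one, we therefore have
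\begin{equation}
\Bigl\|\sum_{j\in I}P_j\Bigr\|\le\frac{\bigl(\sqrt{k-1}+\sqrt{q-1}\bigr)^2}{q}+o(1)<6.
\label{eq:norm}
\end{equation}

Start with the set $\mathbb{Z}/q\mathbb{Z}$, on which every~$a_j$ acts by adding one.  This satisfies~(A1).  We perform $k+1$ lifts, choosing~$N$ at each stage to be large in terms of all that came before.

In the first lift all the permutations are independent and uniform.  Property~(A1) persists by Eq.~\eqref{eq:norm}.  The expected number of loops of any fixed length in a random lift stays bounded as~$N$ grows, so we can also arrange that the injectivity in~(A2) fails on at most a fraction $\eta/(k+1)$ of the points.

The remaining lifts are indexed by $i=1,\dots,k$.  In lift~$i$ we take $\sigma_{\omega,j}$ to be the identity for $j\in\{i,i+1\}$, and independent and uniform otherwise, and we define $c_i(\omega,s)=s$.  This function is constant on the orbits of~$\Lambda_i$.  The two exceptional operators have norm at most one each, so (A1) again persists by Eq.~\eqref{eq:norm}.

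Suppose that injectivity holds at~$\omega$, and take $\lambda,\lambda'$ as in~(A2).  Follow the reduced word for~$\lambda^{-1}\lambda'$ from $\omega\lambda$ to~$\omega\lambda'$.  The points visited are distinct and successive steps have different types, so the permutations that appear through Eq.~\eqref{eq:lift} all have different indices.  At least one of them is random, since $\lambda^{-1}\lambda'\notin\Lambda_i$.  Their product is therefore uniform, and the expected fraction of~$s$ for which the two values of~$c_i$ agree is~$1/N$.  For large~$N$ we can thus choose the lift so that the condition on~$c_i$ removes at most a further fraction $\eta/(k+1)$ of the points.  Pulling back the functions already defined preserves the conditions already achieved.  After the last lift, (A1) and~(A2) both hold, and we may assume that $|\Omega|\ge k(q+1)$.

For $U\subset\Omega$, separating the constant part of~$\one_U$ and using~(A1) gives
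\begin{align}
\sum_\ell|U\cap\ell|^2&=q\Bigl\langle\one_U,\sum_jP_j\one_U\Bigr\rangle\nonumber\\
&\le q\bigl(8+k|U|/|\Omega|\bigr)|U|,
\end{align}
which implies Eq.~\eqref{eq:expansion}.

We now add the long lines.  Let $F$ be the free product of cyclic groups~$\langle\beta_{i,s}\rangle$ of order~$Q$, one for each~$i$ and each value~$s$ of~$c_i$.  A free product of finite groups is residually finite, so $F$ has a finite quotient~$\bar F$ in which every nonempty reduced product of at most~$R$ powers of generators is nontrivial.  On $Y=\Omega\times\bar F$ define
\begin{equation}
(\omega,g)a_j=(\omega a_j,g),\qquad(\omega,g)b_i=(\omega,g\beta_{i,c_i(\omega)}).
\end{equation}
The relations~\eqref{eq:group} hold because $c_i$ is constant on the orbits of~$\Lambda_i$.  Every square has $qQ$ points.  Property~(A1) implies that $\Lambda$ is transitive on~$\Omega$, so the sheets are the sets $\Omega\times\{g\}$, and a long line meets each at most once.

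Finally, let $\omega$ be good, and write a nontrivial element $w\in B_R$ as a shortest product of powers of generators.  If no~$b_i$ occurs, then $w$ moves~$\omega$.  Otherwise $w$ multiplies~$g$ by a product of powers of the~$\beta_{i,s}$, one for each power of a~$b_i$ in~$w$.  If two successive such powers have the same index~$i$, the word in the~$a_j$ between them is not in~$\Lambda_i$, or else $w$ could be shortened.  By~(A2) they then give different generators~$\beta_{i,s}$.  The product is therefore reduced, and so nontrivial in~$\bar F$.  In both cases $w$ moves~$(\omega,g)$, which completes the proof.

\begin{thebibliography}{99}
\bibitem{MM09} M. M\'ezard and A. Montanari, \textit{Information, Physics, and Computation} (Oxford University Press, 2009).
\bibitem{Newman09} M. E. J. Newman, Random graphs with clustering, Phys. Rev. Lett. \textbf{103}, 058701 (2009).
\bibitem{Miller09} J. C. Miller, Percolation and epidemics in random clustered networks, Phys. Rev. E \textbf{80}, 020901 (2009).
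\bibitem{KN10} B. Karrer and M. E. J. Newman, Random graphs containing arbitrary distributions of subgraphs, Phys. Rev. E \textbf{82}, 066118 (2010).
\bibitem{YGDM11} S. Yoon, A. V. Goltsev, S. N. Dorogovtsev, and J. F. F. Mendes, Belief-propagation algorithm and the Ising model on networks with arbitrary distributions of motifs, Phys. Rev. E \textbf{84}, 041144 (2011).
\bibitem{AM01} S. M. Aji and R. J. McEliece, The generalized distributive law and free energy minimization, in \textit{Proceedings of the 39th Allerton Conference} (2001).
\bibitem{YFW05} J. S. Yedidia, W. T. Freeman, and Y. Weiss, Constructing free-energy approximations and generalized belief propagation algorithms, IEEE Trans. Inf. Theory \textbf{51}, 2282 (2005).
\bibitem{CN19} G. T. Cantwell and M. E. J. Newman, Message passing on networks with loops, Proc. Natl. Acad. Sci. USA \textbf{116}, 23398 (2019).
\bibitem{KCN21} A. Kirkley, G. T. Cantwell, and M. E. J. Newman, Belief propagation for networks with loops, Sci. Adv. \textbf{7}, eabf1211 (2021).
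\bibitem{Hack24} P. Hack, J. Hitter, C. B. Mendl, and A. Paler, Belief propagation for general graphical models with loops, arXiv:2411.04957.
\bibitem{Elek07} G. Elek, The combinatorial cost, Enseign. Math. \textbf{53}, 225 (2007).
\bibitem{Schramm08} O. Schramm, Hyperfinite graph limits, Electron. Res. Announc. Math. Sci. \textbf{15}, 17 (2008).
\bibitem{HKNO09} A. Hassidim, J. A. Kelner, H. N. Nguyen, and K. Onak, Local graph partitions for approximation and testing, in \textit{Proceedings of the 50th IEEE Symposium on Foundations of Computer Science} (2009).
\bibitem{AS90} S. R. Adams and R. J. Spatzier, Kazhdan groups, cocycles and trees, Amer. J. Math. \textbf{112}, 271 (1990).
\bibitem{PP00} R. Pemantle and Y. Peres, Nonamenable products are not treeable, Israel J. Math. \textbf{118}, 147 (2000).
\bibitem{Gaboriau00} D. Gaboriau, Co\^ut des relations d'\'equivalence et des groupes, Invent. Math. \textbf{139}, 41 (2000).
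\bibitem{CGMT21} C. T. Conley, D. Gaboriau, A. S. Marks, and R. D. Tucker-Drob, One-ended spanning subforests and treeability of groups, arXiv:2104.07431.
\bibitem{KRU11} S. Kudekar, T. J. Richardson, and R. L. Urbanke, Threshold saturation via spatial coupling, IEEE Trans. Inf. Theory \textbf{57}, 803 (2011).
\bibitem{SS96} M. Sipser and D. A. Spielman, Expander codes, IEEE Trans. Inf. Theory \textbf{42}, 1710 (1996).
\bibitem{BS01} I. Benjamini and O. Schramm, Recurrence of distributional limits of finite planar graphs, Electron. J. Probab. \textbf{6}, no.~23 (2001).
\bibitem{DJKK22} R. Diestel, R. W. Jacobs, P. Knappe, and J. Kurkofka, Canonical graph decompositions via coverings, arXiv:2207.04855.
\bibitem{Bourdon97} M. Bourdon, Immeubles hyperboliques, dimension conforme et rigidit\'e de Mostow, Geom. Funct. Anal. \textbf{7}, 245 (1997).
\bibitem{Green90} E. R. Green, \textit{Graph Products of Groups}, Ph.D. thesis, University of Leeds (1990).
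\bibitem{Davis98} M. W. Davis, Buildings are CAT(0), in \textit{Geometry and Cohomology in Group Theory} (Cambridge University Press, 1998).
\bibitem{BC19} C. Bordenave and B. Collins, Eigenvalues of random lifts and polynomials of random permutation matrices, Ann. of Math. \textbf{190}, 811 (2019).
\end{thebibliography}

\end{document}
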